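# The Memory Cost of Modular Synthesis: A Trichotomy for Variable-Disjoint Copies of a Specification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modular synthesis splits a specification into independent subspecifications and composes their implementations. The result keeps separate memory for every subspecification. In this paper, we ask how much of that memory is needed. For a realizable ω-regular specification, we prove that the smallest Mealy machine for $k$ variable-disjoint copies has $\Theta(1)$, $\Theta(k)$, or $2^{\Theta(k)}$ states. In the first case, the copies only need a common clock. In the second, they can take turns using one buffer of constant size. In the third, modular synthesis is optimal in its number of latches, up to a factor that depends only on the specification. Deciding which case holds is 2EXPTIME-complete for LTL. Disjointness is necessary: with one shared input, the growth can be $2^{\Theta(\sqrt k)}$. We also show that dropping assumptions can raise the minimal size from at most $2k$ to $2^k$ states.

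## 1 Introduction

Specifications of large reactive systems often consist of many loosely coupled requirements. Finkbeiner, Geier, and Passing [9] exploit this structure: they decompose a specification into subspecifications with disjoint outputs, synthesize these separately, and compose the results. They prove that this modular synthesis is sound and complete. Its effect on the size of the implementation is less clear. In their experiments, the modular circuits sometimes have more latches than the non-compositional ones, and sometimes fewer.

In this paper, we ask whether independent subspecifications need independent memory. We study the case in which the independence is complete. We take $k$ copies of a realizable ω-regular specification $L$ that share no variables, and we let $m_L(k)$ be the least number of states of a Mealy machine that realizes all of them. Modular synthesis shows $m_L(k)\le m_L(1)^k$.

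This bound is tight for $\Box(i\leftrightarrow\bigcirc o)$, where every input bit has to be repeated one step later. It is far from tight for $\Box\Diamond(i\leftrightarrow\bigcirc o)$, where one bit of memory can serve the copies in turn. One might expect a whole range of such savings, obtained by nesting schedules or by serving the copies in batches.

We show that there is no such range. The function $m_L(k)$ is $\Theta(1)$, $\Theta(k)$, or $2^{\Theta(k)}$ (Theorem 6.1). Thus, if the copies can be realized with subexponentially many states, by any method, then linearly many states suffice, and a fixed round-robin schedule achieves this. In the linear case, $\log_2k+O(1)$ latches are enough, whereas replicating any single implementation costs at least $k$ latches, even after state minimization. In the exponential case, replication wastes at most a constant factor in latches. All constants depend on $L$, and we do not count gates.

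The three cases have effective characterizations, and telling them apart is 2EXPTIME-complete for LTL (Theorem 6.2). Finally, we consider two further features of the decompositions in [9]. Dropping assumptions can turn linear size into exponential size (Theorem 7.1). If the copies share inputs, the trichotomy fails: the growth can be $k^{r+o(1)}$ for every integer $r\geq1$, and it can be $2^{\Theta(\sqrt k)}$ (Theorem 7.2).

**Related Work:** Our starting point is [9]. That paper and later work on independent variables [13] address how to find decompositions, rather than how small an implementation of a decomposable specification can be.

Memory requirements of infinite games are known exactly for Muller objectives [7]. Casares and Ohlmann characterize them by universal graphs, bound them for certain products of objectives, and show that they are computable for ω-regular objectives [5, 6]. These results concern the worst case over all arenas, where an arena may couple the conjuncts. They do not give lower bounds for independent copies of one fixed game. Our upper bound is a variant of the familiar round-robin strategy for generalized Büchi objectives. The main contribution is its converse.

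In complexity theory, our question is a direct-sum problem. The closest result known to us is by Rao and Sinha [14], who bound the average memory needed to evaluate a function on $k$ finite streams with independent random entries. We deal with relations on infinite words and with worst-case inputs. The linear case is due to liveness and does not occur for safety specifications. Population control [2] also concerns many copies of a finite system, but it asks whether one common action sequence can control them. A trichotomy into constant, logarithmic, and linear space is known for the different problem of testing regular languages on sliding windows [11].

Our proofs use Büchi's transition profiles [3] and the run graphs of bounded synthesis [10]. Lemma 4.1 is a rectangle-size bound of the kind used for amortized communication complexity [8, 12].

## 2 Preliminaries

*Specifications.* Let $I$ and $O$ be finite sets of input and output variables. We write $\Sigma=2^I$, $\Gamma=2^O$, and $d=|\Sigma|$. A specification is an ω-regular language $L\subseteq(\Sigma\times\Gamma)^\omega$. We identify an LTL formula with its language. A formula $\varphi$ has an equivalent nondeterministic Büchi automaton (NBA) with $2^{O(|\varphi|)}$ states [15].

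*Implementations.* A Mealy machine $M=(S,s_0,\delta,\lambda)$ has a finite set $S$ of states, a transition function $\delta:S\times\Sigma\to S$, and an output function $\lambda:S\times\Sigma\to\Gamma$. It realizes $L$ if all its infinite computations lie in $L$. Every realizable specification is realized by such a machine [4]. Encoding $m$ states takes $\lceil\log_2m\rceil$ latches.

*Copies.* The specification $L^k$ has inputs $\Sigma^k$ and outputs $\Gamma^k$. It contains the words whose $k$ components all lie in $L$. This is the composition $L\parallel\dots\parallel L$ of [9] after renaming all variables apart. For realizable $L$, let $m_L(k)$ be the least number of states of a machine that realizes $L^k$. The product construction gives $m_L(k)\le m_L(1)^k$. Removing a component from a composition never increases the minimal size, since we can fix its input.

*Automata.* Throughout, $\mathcal A=(Q,Q_0,\Delta,F)$ is an NBA for the **complement** of $L$, with $n\ge1$ states. A set $K\subseteq Q$ *rejects* a set $W$ of infinite words if no word of $W$ has an accepting run from a state in $K$. Thus, $W\subseteq L$ if and only if $Q_0$ rejects $W$.

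*Profiles.* The profile $[U]:Q\times Q\to\{0,1,2\}$ of a set $U$ of finite words describes the runs from $q$ to $q'$ on words of $U$. Its value is $0$ if there is no such run, $2$ if some such run takes a transition into $F$, and $1$ otherwise. There are at most
$$N:=3^{n^2}$$
profiles. The profile of a union is the pointwise maximum, and $[UU']$ is determined by $[U]$ and $[U']$. For sets $U_1,U_2,\dots$ of nonempty words, whether $K$ rejects $U_1U_2\cdots$ depends only on $K$ and the profiles $[U_i]$, since an accepting run can be replaced piece by piece.

## 3 Sharing Memory between Subspecifications

In this section, we describe two ways in which copies can share memory. Both are built from strategies that stop after finitely many steps. We identify such a strategy with the set of words that it can produce:

**Definition 3.1 (Plans and Scripts).** A *rule* is a function $h:\Sigma\to\Gamma$, identified with the set of letters $\{(a,h(a))\mid a\in\Sigma\}$. *Plans* are defined inductively. The set $\{\varepsilon\}$ is a plan. If $h$ is a rule and $X_a$ is a plan for every $a\in\Sigma$, then $\bigcup_a(a,h(a))X_a$ is a plan. A *script* of length $\ell\ge0$ is a plan $h_1\cdots h_\ell$ that is a concatenation of $\ell$ rules.

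If we append a plan to each word of a plan, we obtain a plan again. Executing a plan may require memory of earlier inputs. Executing a script only requires a step counter. A copy can therefore wait for its turn by repeating a script:

**Definition 3.2 (Clock-Realizability and Time-Sharing).** A specification $L$ is *clock-realizable* if $uv^\omega\subseteq L$ for some scripts $u,v$ with $|v|\ge1$. It is *time-sharable* if
$$u\,v^*\,X\,(w^*\,Y)^\omega\subseteq L$$
for some scripts $u,v,w$ with $|v|,|w|\geq1$ and some plans $X$ and $Y\neq\{\varepsilon\}$, where the word lengths within $X$ are congruent modulo $|w|$, and likewise within $Y$.

By appending copies of $w$ to the shorter words, we can always make the words of $X$ equally long, and likewise those of $Y$. We call this *padding*. A clock-realizable specification is time-sharable: take $X=\{\varepsilon\}$ and $w=Y=v$.

**Theorem 3.1.** *If $L$ is clock-realizable, then $m_L(k)=O(1)$. If $L$ is time-sharable, then $m_L(k)=O(k)$.*

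*Proof.* First, let $uv^\omega\subseteq L$. One counter with $|u|+|v|$ values executes $uv^\omega$ in all copies at once.

Next, let $L$ be time-sharable, with $X$ and $Y$ padded to lengths $\ell_X$ and $\ell_Y$. Fix a multiple $D\ge\ell_X+\ell_Y$ of $|v|$. Let $r\ge0$ be least with $P:=\ell_Y+r|w|\ge kD$. Then $P=O(k)$. Copy $j\in\{1,\dots,k\}$ executes
$$u\,v^{(j-1)D/|v|}\,X\,(Y\,w^r)^\omega,$$
so all its computations lie in $L$. It executes $X$ or $Y$ only during the time intervals
$$[\,|u|+(j-1)D+iP,\ |u|+jD+iP\,),\qquad i\ge0.$$
These intervals are pairwise disjoint over all $j$ and $i$. From time $|u|+kD$ on, the schedule has period $P$. Hence, the machine needs a counter with $|u|+kD+P$ values, together with the at most $D$ input letters read in the one running instance of $X$ or $Y$. These are $O(k)$ states. ∎

As an example, consider $\Box\Diamond(i\leftrightarrow\bigcirc o)$. It is time-sharable: let $Y$ read an input bit and repeat it in the next step. It is not clock-realizable. Given rules $h_0,h_1,\dots$ and a finite horizon, we can choose the inputs backwards so that the input at each time $t$ differs from the output at time $t+1$. By König's lemma, some infinite input sequence does so at all times.

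For a safety specification, the two notions coincide. If it is time-sharable, then every prefix of a word in $uv^\omega$ extends to a word of $L$, and thus $uv^\omega\subseteq L$.

## 4 The Gap below Linear Size

We now turn to lower bounds. Let $M=(S,s_0,\delta,\lambda)$ realize $L^k$, and let $m=|S|$. The *view* $M_j$ of copy $j$ is a labeled graph on $S$. For every $s\in S$ and $x\in\Sigma^k$, it has an edge from $s$ to $\delta(s,x)$ with label $(x_j,\lambda(s,x)_j)$. Every infinite path of $M_j$ from $s_0$ is labeled by a word of $L$.

An edge $(s,s')$ is *$j$-blind* if for every $a\in\Sigma$ there is an input $x$ with $x_j=a$ and $\delta(s,x)=s'$. A path is $j$-blind if all its edges are. By choosing one output for each letter at each edge, we obtain from a $j$-blind path a script all of whose words label that path in $M_j$. Likely edges are blind for most copies:

**Lemma 4.1.** *Let $J$ be a set of copies. Choose $x\in\Sigma^k$ at random, with the coordinates in $J$ independent and uniform and the others fixed. If $\delta(s,x)=s'$ has probability $\pi>0$, then $(s,s')$ is $j$-blind for all but at most $d\ln(1/\pi)$ copies $j\in J$.*

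*Proof.* If the edge is not $j$-blind, then $\delta(s,x)=s'$ excludes some value of $x_j$. With $b$ such copies in $J$, we have $\pi\le(1-1/d)^b\le e^{-b/d}$. ∎

A $j$-blind lasso from $s_0$ witnesses clock-realizability. It thus suffices to find a lasso that is not too unlikely:

**Theorem 4.1.** *If $L$ is realizable but not clock-realizable, then $m_L(k)\ge k/(3d)$.*

*Proof.* Let $\pi(s,s')$ be the probability that a uniformly random input leads from $s$ to $s'$. Call the edge *heavy* if $\pi(s,s')\ge1/(2m^2)$. Run $M$ from $s_0$ on random inputs. Stop with success as soon as the current state has a heavy edge to a visited state, possibly itself. If an edge is taken that is not heavy, stop with failure instead.

Every step that does not fail reaches a new state, so there are at most $m$ steps. Each fails with probability at most $1/(2m)$. Hence, we succeed with probability at least $1/2$.

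Consider a successful path $s_0\dots s_r$. Within $\{s_0,\dots,s_{r-1}\}$, all heavy edges point forward, and consecutive states are joined by heavy edges. The path is therefore determined by this set and by $s_r$. Thus, there are at most $m2^m$ successful paths, and one of them has probability at least $1/(2m2^m)$.

Close this path with a heavy edge. The product of the edge probabilities of the resulting lasso is at least $1/(4m^32^m)$. By Lemma 4.1, the lasso is $j$-blind for all but at most $d\ln(4m^32^m)\le3dm$ copies. Since $L$ is not clock-realizable, it is blind for no copy. Hence, $k\le3dm$. ∎

## 5 The Gap below Exponential Size

In this section, we extract a time-sharing scheme from a machine that has few states compared to $2^k$. Intuitively, we simulate the machine for a single copy $j$ and choose the inputs of the other copies ourselves. Blind paths provide the scripts. The difficulty is to forget the simulated state after each turn. The input of copy $j$ may prevent a return to any given state, and jumping to another state infinitely often may violate liveness. We first show that harmless jumps exist somewhere in the machine. We then show that we can get there from the initial state.

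To begin with, long scripts can be stretched:

**Lemma 5.1.** *Every script $z$ of length $N$ has a factorization $z=uz'$ into scripts with $|z'|\geq1$ such that $[uw^*z']=[z]$ for some script $w$ with $1\le|w|\le N$.*

*Proof.* Two of the $N+1$ prefixes of $z$, say $u$ and $uw$, have the same profile. Then $[uw^i]=[u]$ for all $i\geq0$. ∎

We use the following constants, which depend only on $n$:
$$p=N!,\qquad \theta=p(4n+1)^n,\qquad \eta=\frac1{2\theta},\qquad \gamma=\frac1{6p2^n}.$$
Let $M$ be the product of a smallest machine for $L^k$ with a step counter modulo $p$. It has $m=p\cdot m_L(k)\geq6$ states, so $\ln m\ge1$. The counter value of a state is its *phase*.

**Definition 5.1 (Restrictions).** A *restriction* $\tau$ assigns a function $\tau_j:S\to\Sigma$ to some of the copies $j$. Their number is $|\tau|$, and the other copies are *free*. An input $x$ is *admissible* in $s$ if $x_j=\tau_j(s)$ for all copies $j$ that are not free. The graph $G_\tau$ has the edges $(s,\delta(s,x))$ with $x$ admissible in $s$. A free copy $j$ can be *steered* from $s$ to $T\subseteq S$ under $\tau$ if there is a plan each of whose words labels a path of $M_j$ from $s$ to $T$ along edges of $G_\tau$.

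Extending a restriction only removes edges. Under a uniformly random admissible input, some successor has probability at least $1/m$. Following such successors and applying Lemma 4.1 gives:

**(B)** From every state, $G_\tau$ has a path of length $N$ that is $j$-blind for all but at most $Nd\ln m$ free copies $j$.

The usual attractor argument shows that a copy that cannot be steered can cut off the target:

**Lemma 5.2.** *Suppose the free copy $j$ cannot be steered from $s$ to $T$ under $\tau$. Then $\tau$ can be extended by a function $\tau_j$ such that $T$ becomes unreachable from $s$.*

*Proof.* Let $W\supseteq T$ be the set of states from which $j$ can be steered to $T$, and let $t\notin W$. Suppose that for every $a\in\Sigma$ some admissible $x$ with $x_j=a$ leads from $t$ into $W$. The outputs of these transitions form a rule. Together with the plans of the successors, it shows $t\in W$, a contradiction. Hence, there is a letter $a$ without such an $x$, and we put $\tau_j(t)=a$. On $W$, define $\tau_j$ arbitrarily. Now no edge leaves $S\setminus W$, which contains $s$. ∎

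Let $K_j(s)$ be the set of all $q\in Q$ such that some word labels both a path of $M_j$ from $s_0$ to $s$ and a run of $\mathcal A$ from $Q_0$ to $q$. We call $K\subseteq Q$ *good* if it rejects $u(w^*Y)^\omega$ for some scripts $u,w$ with $1\le|w|\le N$ and some plan $Y$ whose word lengths are positive multiples of $p$. The central step is that states with many good sets remain reachable under every small restriction:

**Lemma 5.3.** *Let $\tau$ be a restriction and $s\in S$. There is a state $s^\circ$, reachable from $s$ in $G_\tau$, such that $K_j(s^\circ)$ is good for at least*
$$\tfrac12(k-|\tau|)-(\theta+Nd)\ln m$$
*copies $j$.*

*Proof.* First, we pass to a part of the machine in which steering is easy. Consider the pairs $(\sigma,C)$ where $\sigma$ extends $\tau$, and $C$ is a nonempty set of states that are reachable from $s$ in $G_\tau$, such that no edge of $G_\sigma$ leaves $C$. Choose a pair that minimizes $|C|e^{\eta|\sigma|}$. There is a pair with $\sigma=\tau$, and comparing with it gives
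$$|\sigma|\le|\tau|+2\theta\ln m. \tag{1}$$
Moreover, we have:

**(S)** Under $\sigma$, every free copy can be steered from every $t\in C$ to every $T\subseteq C$ with $|T|\ge\eta|C|$.

Otherwise, Lemma 5.2 gives an extension $\sigma'$ by one copy under which the set $C'$ of states reachable from $t$ lies in $C\setminus T$. Since $(1-\eta)e^\eta<1$, the pair $(\sigma',C')$ would contradict minimality.

Second, we divide $C$ into boundedly many types for each copy $j$ that is free in $\sigma$. The run graph $H_j$ has the vertices $(t,q)$ with $t\in C$ and $q\in K_j(t)$. It has an edge from $(t,q)$ to $(t',q')$ if some letter labels both an edge from $t$ to $t'$ in $M_j$ and a transition from $q$ to $q'$ in $\mathcal A$. No cycle of $H_j$ contains a vertex with $q\in F$. Otherwise, $\mathcal A$ would accept the label of an infinite path of $M_j$ from $s_0$.

List the strongly connected components of $H_j$ in topological order, and call them *blocks*. As long as two adjacent blocks have at most $|C|/2$ vertices together, merge them. In the end, every block is *small*, meaning that it has at most $|C|/2$ vertices, or it is a single component. No edge leads to an earlier block. Any two adjacent blocks have more than $|C|/2$ vertices together, and $H_j$ has at most $n|C|$ vertices. Thus, there are at most $4n$ blocks.

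The *$j$-type* of $t\in C$ consists of its phase and of the function that maps $q$ to the index of the block of $(t,q)$, or to $0$ if $q\notin K_j(t)$. There are at most $\theta$ types. Call $t$ *$j$-typical* if at least $\eta|C|$ states of $C$ have its $j$-type. At most $\theta\eta|C|=|C|/2$ states are not $j$-typical.

By averaging, some $s^\circ\in C$ is $j$-typical for at least half of the copies that are free in $\sigma$. Take a path from $s^\circ$ in $G_\sigma$ as in (B). By (1), there are at least $\frac12(k-|\tau|)-(\theta+Nd)\ln m$ free copies $j$ such that $s^\circ$ is $j$-typical and this path is $j$-blind. Fix such a copy. It remains to show that $K=K_j(s^\circ)$ is good.

Third, we construct an excursion from $s^\circ$. Let $z$ be a script along the blind path. Let $T$ be the set of states in $C$ with the $j$-type of $s^\circ$. For each small block $B$, let $U_B$ be the set of states in $C$ that occur in no vertex of $B$. Then $|T|\ge\eta|C|$ and $|U_B|\ge|C|/2$. By (S), we can steer $j$ from the end of the blind path to each $U_B$ in turn, and finally to $T$. This gives a plan $Z$ such that every word of $zZ$ labels a path of $M_j$ that starts in $s^\circ$, stays in $C$, meets every $U_B$, and ends in $T$. Since the phases of its ends agree, its length is a positive multiple of $p$.

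We claim that $K$ rejects $(zZ)^\omega$. Consider a run from $q_0\in K$ on $y_1y_2\cdots$ with all $y_i\in zZ$. Let $q_i$ be its state after $y_1\cdots y_i$. Suppose $q_{i-1}\in K$. Pairing the run on $y_i$ with the path for $y_i$ gives a path $\rho_i$ in $H_j$ from $(s^\circ,q_{i-1})$ to some $(t_i,q_i)$ with $t_i\in T$. Since $t_i$ and $s^\circ$ have the same type, we have $q_i\in K$, and $(s^\circ,q_i)$ lies in the same block as $(t_i,q_i)$.

By induction, all paths $\rho_i$ are defined, and the block index never decreases along $\rho_1,\rho_2,\dots$. Hence, from some point on, all these paths lie in one block $B$. This block is not small, since every $\rho_i$ would then contain a vertex whose state is in $U_B$. Thus, $B$ is a strongly connected component. Every edge inside it lies on a cycle, and so it does not enter $F$. The run is not accepting, which proves the claim.

Finally, take $z=uz'$ and $w$ from Lemma 5.1, and let $Y=z'Zu$. The word lengths of this plan are positive multiples of $p$. We have $u(w^*Y)^\omega=(uw^*z'Z)^\omega$ and $[uw^*z'Z]=[zZ]$. Therefore, $K$ rejects $u(w^*Y)^\omega$. ∎

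Reachability alone is not enough. We need to reach one and the same good set, in one and the same phase, against all inputs of the copy. If this were impossible for every copy, a few restrictions would cut off all the states provided by Lemma 5.3:

**Theorem 5.1.** *Let $L$ be realizable but not time-sharable, and let $c=12(\theta+Nd+1/\gamma)$. Then $m_L(k)>e^{k/c}/p$ for all $k\geq1$.*

*Proof.* Suppose otherwise, so that $k\ge c\ln m$. We show that $L$ is time-sharable.

By (B), there is a path of length $N$ from $s_0$ to some state $s_1$ that is blind for all but at most $Nd\ln m$ copies. Let $\tau$ fix the inputs of the exceptional copies arbitrarily. Call a state $s$ *rich* if $K_j(s)$ is good for at least $k/3$ copies $j$. Let $R(\tau)$ be the set of rich states that are reachable from $s_1$ in $G_\tau$. As long as $|\tau|\le k/6$, this set is nonempty, because the bound in Lemma 5.3 is at least $5k/12-k/12=k/3$.

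We now repeat the following step while $|\tau|\le k/6$. There are at least $k|R(\tau)|/6$ pairs $(j,s)$ such that $j$ is free, $s\in R(\tau)$, and $K_j(s)$ is good. Classify them by $j$, by $K_j(s)$, and by the phase of $s$. We obtain a free copy $j$, a good set $K$, and a set $T\subseteq R(\tau)$ with $|T|\ge\gamma|R(\tau)|$, such that all $s\in T$ have the same phase and satisfy $K_j(s)=K$. If $j$ can be steered from $s_1$ to $T$, we stop. Otherwise, we extend $\tau$ by Lemma 5.2. This multiplies $|R(\tau)|$ by at most $1-\gamma$.

After $\lfloor\gamma^{-1}\ln m\rfloor+1$ extensions, we would have $|R(\tau)|<1$, although still
$$|\tau|\le(Nd+1/\gamma)\ln m+1\le k/6.$$
This is impossible. Hence, we stop with a plan $Z$ that steers a free copy $j$ from $s_1$ to $T$.

Since $j$ is free, the initial path is $j$-blind. Let $z$ be a script along it. Every word of $zZ$ labels a path of $M_j$ from $s_0$ to $T$. Thus, every run from $Q_0$ on such a word ends in $K$, and the lengths of these words are congruent modulo $p$. By Lemma 5.1, write $z=uz'$ with $[uv^*z']=[z]$ and $|v|\geq1$. Then every run from $Q_0$ on a word of $uv^*z'Z$ ends in $K$ as well.

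Let $u_1,w,Y$ witness that $K$ is good, and put $X=z'Zu_1$. Then $Q_0$ rejects $uv^*X(w^*Y)^\omega$. Since $|w|$ divides $p$, the length conditions of Definition 3.2 hold. Hence, $L$ is time-sharable. ∎

## 6 Classification of Specifications

The two gaps and the upper bounds together determine the growth of $m_L$:

**Theorem 6.1.** *Let $L$ be a realizable ω-regular specification.*

1. *If $L$ is clock-realizable, then $m_L(k)=\Theta(1)$.*
2. *If $L$ is time-sharable but not clock-realizable, then $m_L(k)=\Theta(k)$.*
3. *If $L$ is not time-sharable, then $m_L(k)=2^{\Theta(k)}$.*

*All three cases occur for LTL formulas. The second does not occur for safety specifications.*

*Proof.* The bounds follow from Theorems 3.1, 4.1, and 5.1 and from $m_L(k)\le m_L(1)^k$. The formula $\Box(i\leftrightarrow o)$ is clock-realizable. For $\Box(i\leftrightarrow\bigcirc o)$, the $2^k$ first inputs must lead to distinct states. The second case and safety specifications were discussed at the end of Section 3. ∎

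We call $L$ *bounded*, *linear*, or *exponential* accordingly. For exponential specifications, the $k\lceil\log_2m_L(1)\rceil$ latches of a modular solution are optimal up to a factor depending on $L$. For linear ones, the optimum is $\log_2k+O(1)$ latches. Minimizing a replicated implementation does not recover this saving:

**Lemma 6.1.** *Let $M$ realize a specification that is not clock-realizable. Every machine with the same input-output behavior as the $k$-fold product of $M$ has at least $2^k$ states.*

*Proof.* Merge the equivalent states of $M$. If the state reached depended only on the length of the input word, the output rules of the successive states would witness clock-realizability. Hence, two input words of equal length lead to inequivalent states. Giving either word to each copy leads to $2^k$ pairwise inequivalent states of the product. ∎

The classification extends to systems that are assembled from several kinds of components:

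**Corollary 6.1.** *Fix a finite set $\mathcal L$ of realizable ω-regular specifications. Consider a composition of variable-disjoint copies of its members, of which $t$ are linear, $h$ are exponential, and any number are bounded. The least number $\ell$ of latches of an implementation satisfies $1+\ell=\Theta(1+h+\log(1+t))$, with constants depending only on $\mathcal L$.*

*Proof.* For the upper bound, apply Theorem 6.1 to the copies of each member and take the product. For the lower bound, keep only the copies of the most frequent linear member, or only those of the most frequent exponential member. There are at least $t/|\mathcal L|$ and $h/|\mathcal L|$ of them, respectively. ∎

For LTL, finding the class has the same complexity as realizability. For the lower bound, we use that realizability is 2EXPTIME-hard already for co-safety LTL formulas [1]. Every model of such a formula has a *good prefix*, that is, a prefix all of whose continuations are models.

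**Theorem 6.2.** *The class of a realizable specification can be computed in exponential time from an NBA for its complement with explicitly given alphabets, and in doubly exponential time from an LTL formula. Deciding whether $m_\varphi(k)=O(k)$ is 2EXPTIME-hard even for LTL formulas $\varphi$ that are known to be realizable.*

*Proof.* First, consider the upper bounds. The inclusions in Definition 3.2 depend only on the profiles of $u,v,w,X,Y$. Given these profiles, we can test them by a lasso search on $Q$. After padding, the length conditions hold for every $w$. We may thus replace each nonempty script by a shortest nonempty script with the same profile. Its nonempty prefixes have distinct profiles, so its length is at most $N$.

For each $\ell\le N$, compute the profiles of the scripts of length $\ell$. For $\ell\geq1$, also compute all pairs $([X],r)$ such that $X\neq\{\varepsilon\}$ is a plan whose word lengths are all congruent to $r$ modulo $\ell$. This is a least fixed point that follows Definition 3.1. Each step combines a rule with $d$ pairs of equal residue, each of which has already been found or is $([\{\varepsilon\}],0)$. Finally, test all combinations of profiles, with $\ell=|w|$. The time is polynomial in $(N|\Gamma|)^d$, which gives both bounds.

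Next, let $\psi$ be a co-safety formula. With a fresh input $i$ and fresh outputs $b,o$, let
$$\varphi=\big(\Box\neg b\wedge\Box(i\leftrightarrow\bigcirc o)\big)\ \vee\ \big(\neg b\ \mathcal U\ (b\wedge\bigcirc\psi)\big).$$
The first disjunct makes $\varphi$ realizable. If $\psi$ is realizable, König's lemma gives a plan that consists of good prefixes. Let $X$ raise $b$ for one step and then execute this plan. Let $u$ be empty, and let $v=w=Y$ be a rule that keeps $b$ false. This shows that $\varphi$ is time-sharable.

If $\psi$ is unrealizable, no machine for $\varphi^k$ ever raises $b$ in any copy. Otherwise, its continuation after the first such step, with all unrelated inputs fixed, would realize $\psi$. The machine thus realizes $\Box(i\leftrightarrow\bigcirc o)$ in every copy and has at least $2^k$ states. ∎

## 7 Assumption Dropping and Shared Inputs

The decompositions of [9] may drop assumptions, and their subspecifications may share inputs. In this section, we show that both features affect the size of implementations. We use the following counting argument:

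**Lemma 7.1.** *Let $x^1,\dots,x^r$ be distinct inputs of a Mealy machine, and let $\beta>0$. Suppose the following holds for every $j$ and every input sequence that eventually uses only $x^1,\dots,x^r$ and contains $x^j$ infinitely often: there are at least $\beta$ states in each of which $x^j$ is read infinitely often. Then the machine has at least $\beta^r$ states.*

*Proof.* We show by induction on $j$ that every nonempty set $C$ of reachable states that is closed under $x^1,\dots,x^j$ has at least $\beta^j$ elements. This is clear for $j=0$.

For $j\geq1$, consider the minimal nonempty subsets of $C$ that are closed under $x^1,\dots,x^{j-1}$. They are pairwise disjoint, and each has at least $\beta^{j-1}$ elements. Choose one representative from each. From every state of $C$, some representative is reachable with $x^1,\dots,x^{j-1}$. Hence, there is an input sequence that enters $C$, then uses only $x^1,\dots,x^j$, and reads $x^j$ infinitely often but only in representatives. There are thus at least $\beta$ representatives. ∎

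If the assumptions $\alpha_j$ and guarantees $\psi_j$ of different indices share no variables, and the system cannot violate the assumptions, the assumption dropping of [9] turns $\bigwedge_j\alpha_j\to\bigwedge_j\psi_j$ into $\bigwedge_j(\alpha_j\to\psi_j)$. This preserves realizability, but it can eliminate all small implementations:

**Theorem 7.1.** *Let $\alpha_j=\Box\Diamond i_j$ and $\psi_j=\Box\Diamond(i_j\wedge o_j)\wedge\Box\Diamond(i_j\wedge\neg o_j)$ for $1\le j\le k$. Then $\bigwedge_j\alpha_j\to\bigwedge_j\psi_j$ has an implementation with $2k$ states. The smallest implementation of $\bigwedge_j(\alpha_j\to\psi_j)$ has exactly $2^k$ states.*

*Proof.* For the first formula, cycle through the states $(j,b)$ with $b\in\{0,1\}$. In $(j,b)$, set all outputs to $b$, and move on when $i_j$ holds. If all assumptions hold, every state is left infinitely often, and all guarantees hold.

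For the second formula, it suffices to toggle $o_j$ at every occurrence of $i_j$. For the lower bound, let $x^j$ be the input in which only $i_j$ holds. On a sequence as in Lemma 7.1, the machine must answer $x^j$ infinitely often with each value of $o_j$. The lemma thus applies with $\beta=2$ and $r=k$. ∎

Finally, let some input variables be common to all copies, while the other variables are renamed apart as before. We write $\hat m_\varphi(k)$ for the resulting minimal number of states. Shared inputs allow growth rates that Theorem 6.1 excludes:

**Theorem 7.2.**

1. *For every integer $r\ge1$, there is an LTL formula $\varphi$ with $r$ shared inputs such that $\hat m_\varphi(k)$ is $O(k^r)$ and $\Omega((k/\log k)^r)$.*
2. *There is an LTL formula $\varphi$ with one shared input such that $\hat m_\varphi(k)=2^{\Theta(\sqrt k)}$.*

*Proof.* In both formulas, a copy has a private input $i$ and uses an output $b$ to commit to $\bigcirc(i\leftrightarrow\bigcirc o)$. If $g$ copies commit in the same step, the $2^g$ values of their next private inputs must lead to distinct states. In a machine with $m$ states, at most $\log_2m$ copies can thus commit per step. Both formulas force commitments, so $m\geq2$.

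First, let $z_1,\dots,z_r$ be the shared inputs, and let $\mu_a$ say that $z_a$ is the only one that holds. Let
$$\varphi=\Box\big(b\to\bigcirc(i\leftrightarrow\bigcirc o)\big)\wedge\bigwedge_{a=1}^r\big(\Box\Diamond\mu_a\to\Box\Diamond(\mu_a\wedge b)\big).$$
For the upper bound, keep one cyclic pointer to the copies for each $a$. When $\mu_a$ holds, raise $b$ in the copy at pointer $a$ and advance that pointer. Remember which pointer, if any, has just moved, and use one bit to pass the next input of the selected copy to all outputs $o$. This takes $2(r+1)k^r$ states.

For the lower bound, let $x^a$ satisfy $\mu_a$ and set all private inputs to false. On a sequence as in Lemma 7.1, every copy must commit infinitely often on $x^a$. The lemma therefore applies with $\beta=k/\log_2m$. For a smallest machine, we have $\log_2m=O(\log k)$, and the bound follows.

Next, let $z$ be the shared input, let $y$ be a further output, and let
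$$\varphi=\neg b\ \mathcal U\ \Big(b\wedge\bigcirc\big((i\leftrightarrow\bigcirc o)\wedge(z\to\Box y)\wedge(\neg z\to\Box\neg y)\big)\Big).$$
Here, a copy commits once, when it first raises $b$, and it must then output the next value of $z$ forever. For the upper bound, split the copies into at most $g=\lceil\sqrt k\rceil$ groups of size at most $g$. Let one group commit per step. We need a counter with $O(g)$ values, one permanent bit per group, and a buffer of $g$ bits. These are $2^{O(\sqrt k)}$ states.

For the lower bound, every computation has at least $\ell=\lceil k/\log_2m\rceil$ steps in which some copy commits. For $\xi\in\{0,1\}^\ell$, let the environment set $z=\xi_a$ in the step after the $a$-th of these steps, for $1\le a\le\ell$. All other input values are false. Let $s_\xi$ be the state after $\xi_\ell$ has been read. If $\xi$ and $\xi'$ first differ in position $a$, the two computations agree up to and including the $a$-th committing step. A copy that commits in this step must output different values of $y$ from $s_\xi$ and from $s_{\xi'}$. Hence, these states are distinct. It follows that $\log_2m\ge\ell\ge k/\log_2m$, and thus $m\ge2^{\sqrt k}$. ∎

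## 8 Conclusion

We have determined how the size of a smallest Mealy machine grows when a realizable ω-regular specification is replicated over disjoint variables. The copies either need only a common clock, or they can share one buffer on a fixed schedule, or they need a constant amount of memory each. The three cases can be distinguished from a single copy. Hence, a modular synthesis tool can in principle detect when composing its subresults wastes more than a constant factor in latches. Assumption dropping can incur such a loss even before any composition takes place.

The lower bound on the exponential rate in Theorem 5.1 is doubly exponentially small in the size of the automaton, and we have not tried to optimize it. We do not know whether the exact rate $\lim_k m_L(k)^{1/k}$ is computable. For copies with shared inputs, Theorem 7.2 shows that further growth rates occur, and their classification remains open.
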